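# On the Accuracy Shift under Spurious Correlation: An Angular Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier trained on data in which an irrelevant feature is correlated with the label can lose accuracy when that correlation changes. For a Gaussian model with an invariant and a spurious feature, Wang and Wang (2024) bounded how far the testing accuracy of the optimal linear classifier moves with the training correlation ratio. Their hypothesis is that the Mahalanobis distances of the features satisfy $m_{\rm spur}<m_{\rm inv}+4\sqrt{m_{\rm inv}+1}+4$. We give a short, self-contained proof of this theorem. After whitening, the optimal classifier is described by one angle, and the log-odds of the training ratio is an explicit function of that angle. The two-term inequality of arithmetic and geometric means (AM–GM) bounds the slope of this function from below, which yields both the threshold and the constant. The proof covers the whole stated range of parameters, and its constant is at most the original one wherever the latter is positive.

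## 1 INTRODUCTION

Training data often contain cues that predict the label without causing it. In the waterbird benchmark (Sagawa et al., 2019), the type of bird is the **invariant feature** and the background is the **spurious feature**. How much a classifier uses the background depends on two things: the **correlation ratio**, which is the probability that the background agrees with the label, and the **separability** of each feature.

Wang and Wang (2024) quantified both effects in a Gaussian model. Their main result, Theorem 4, says that a change in the training ratio changes the testing accuracy at a rate of at most a constant times $1/(\zeta(1-\zeta))$, where $\zeta$ is an intermediate ratio. Their proof describes the optimal classifier by an implicit equation for the relative weight of the spurious feature. It locates the singularities of that equation by solving a quartic and a system of inequalities, and then estimates the implicit derivative in a separate calculation.

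These calculations become unnecessary if the classifier is described by its angle in whitened coordinates. The log-odds of the training ratio, as a function of this angle, has slope proportional to

$$\frac{m_{\rm inv}+m_{\rm spur}}{D}+2D+m_{\rm inv}-m_{\rm spur}$$

for a positive quantity $D$. By AM–GM, this is at least $\sqrt{8(m_{\rm inv}+m_{\rm spur})}+m_{\rm inv}-m_{\rm spur}$. The hypothesis of the theorem says exactly that this number is positive. The contributions of this note are the following:

- We prove the accuracy shift theorem from the definition of the model, using first-order optimality, AM–GM and the mean value theorem.
- We obtain an explicit constant that is valid throughout the stated range and is never larger than the original constant when that constant is positive.
- We derive the companion theorem on separability from the same slope bound, and correct a misprint in its range.

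Section 2 discusses earlier work. Section 3 gives the model and the statements, with Theorems 4 and 5 numbered as in Wang and Wang (2024). Section 4 concludes. The complete proof of the main theorem is in appendices A to D.

## 2 RELATED WORK

The theorem comes from the study of spurious correlations, while the method is closest to work on the modes of mixtures.

**Gaussian Models of Spurious Correlation.** Models with separate invariant and spurious coordinates were studied by Sagawa et al. (2020) and Nagarajan et al. (2020). The setting and both theorems below are due to Wang and Wang (2024). Our optimality equation (3) is their equation (26) in a different variable, and they also solve it for the log-odds, in their equation (33). Wang et al. (2026) extend their description of the optimal classifier to adversarially perturbed data, again through a fixed-point equation for a relative weight. Pan et al. (2026) build on it to study data allocation among subgroups. We know of no earlier proof of the accuracy shift bound other than the original one.

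**One-Parameter Reductions.** Anderson and Bahadur (1962) describe the admissible linear rules for two Gaussian populations by a one-parameter family. Ray and Lindsay (2005) show that the critical points of a two-component Gaussian mixture density lie on a curve that does not depend on the mixing weight. They then solve for the weight along this curve and study its monotonicity. Mardia and Sutton (1975) treat the corresponding modality question on the circle. We borrow the strategy of Ray and Lindsay and apply it to accuracy in place of density. What we add is the angular form (5) of the slope, which reduces the theorem to AM–GM. No result of these papers is assumed in our proofs.

## 3 ANALYSIS IN ONE ANGLE

### 3.1 Problem Setup

Let the label $y$ be uniform on $\{\pm1\}$, and let $g\in\{\pm1\}$ be the spurious attribute. The correlation ratio is $\zeta=\mathbb P(g=y)\in(0,1)$. The probability of agreement may differ between the two classes, in which case $\zeta$ is the average. The features are

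$$\boldsymbol z\mid(y,g)\sim\mathcal N\big((y\boldsymbol\mu_{\rm inv},\,g\boldsymbol\mu_{\rm spur}),\ \Sigma\big),\qquad \Sigma=\operatorname{diag}(\Sigma_{\rm inv},\Sigma_{\rm spur})\succ0,$$

where the two blocks have arbitrary dimensions and both mean vectors are nonzero.

A classifier $\boldsymbol w\ne0$ predicts $\operatorname{sign}(\boldsymbol w^T\boldsymbol z)$. It is *optimal at ratio $\zeta$* if it maximizes the accuracy among such classifiers. We write $A(\zeta_{\rm te};\zeta_{\rm tr})$ for the accuracy at ratio $\zeta_{\rm te}$ of a classifier that is optimal at ratio $\zeta_{\rm tr}$.

Abbreviate the Mahalanobis distances and their sum by

$$a=m_{\rm inv}=\boldsymbol\mu_{\rm inv}^T\Sigma_{\rm inv}^{-1}\boldsymbol\mu_{\rm inv},\qquad b=m_{\rm spur}=\boldsymbol\mu_{\rm spur}^T\Sigma_{\rm spur}^{-1}\boldsymbol\mu_{\rm spur},\qquad s=a+b.$$

The hypothesis of Wang and Wang is

$$b<a+4\sqrt{a+1}+4. \tag{H}$$

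Define $\alpha\in(0,\pi/2)$ by $\sqrt s\cos\alpha=\sqrt a$ and $\sqrt s\sin\alpha=\sqrt b$. Since $\Sigma$ is block diagonal, the whitened group means are

$$\boldsymbol\nu_\pm:=\Sigma^{-1/2}(\boldsymbol\mu_{\rm inv},\pm\boldsymbol\mu_{\rm spur})=\sqrt a\,\boldsymbol e_1\pm\sqrt b\,\boldsymbol e_2$$

for orthonormal vectors $\boldsymbol e_1,\boldsymbol e_2$. They have length $\sqrt s$ and lie at angles $\pm\alpha$ from $\boldsymbol e_1$.

We identify a classifier, up to positive scaling, with the unit vector $\boldsymbol x=\Sigma^{1/2}\boldsymbol w/\|\Sigma^{1/2}\boldsymbol w\|$. Finally, $\Phi$ and $\varphi$ denote the standard normal distribution function and density, and $\operatorname{logit}\zeta=\log(\zeta/(1-\zeta))$.

### 3.2 Bounding the Accuracy Shift

We begin with the usual expression for the accuracy.

**Lemma 1. (Accuracy)** *At ratio $\zeta$, the classifier $\boldsymbol x$ has accuracy*

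$$F_\zeta(\boldsymbol x)=\zeta\,\Phi(\boldsymbol\nu_+^T\boldsymbol x)+(1-\zeta)\,\Phi(\boldsymbol\nu_-^T\boldsymbol x). \tag{1}$$

See appendix A. The gradient of $F_\zeta$ always points between the two group means, so an optimal classifier does too. For $|\theta|<\alpha$, put

$$\boldsymbol x(\theta)=\cos\theta\,\boldsymbol e_1+\sin\theta\,\boldsymbol e_2,\qquad \ell(\theta)=\log\frac{\sin(\alpha+\theta)}{\sin(\alpha-\theta)}+\sqrt{ab}\,\sin2\theta. \tag{2}$$

**Lemma 2. (Optimal Angle)** *An optimal classifier exists at every ratio $\zeta\in(0,1)$. Each one equals $\boldsymbol x(\theta)$ for some $\theta\in(-\alpha,\alpha)$ with*

$$\ell(\theta)=\operatorname{logit}\zeta. \tag{3}$$

This is proved in appendix B. By (3), the optimal angle moves slowly with the log-odds as long as $\ell$ is steep. The next lemma supplies that steepness, and it is the only place where the main proof uses (H).

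**Lemma 3. (Slope)** *Under (H),*

$$\kappa:=\min_{0<D\le b}\Big(\frac sD+2D+a-b\Big)\ \ge\ \sqrt{8s}+a-b\ >\ 0. \tag{4}$$

*Moreover, for $|\theta|<\alpha$ and $D=b-s\sin^2\theta$,*

$$\ell'(\theta)=\frac{2\sqrt{ab}}{s}\Big(\frac sD+2D+a-b\Big)\ \ge\ \frac{2\sqrt{ab}}{s}\,\kappa. \tag{5}$$

The computation is in appendix C. Since the testing accuracy is a Lipschitz function of the angle, the main theorem follows.

**Theorem 4.** *Assume (H). At each ratio the optimal classifier is unique up to positive scaling. For all $\zeta_{\rm tr},\zeta'_{\rm tr},\zeta_{\rm te}\in(0,1)$,*

$$|A(\zeta_{\rm te};\zeta_{\rm tr})-A(\zeta_{\rm te};\zeta'_{\rm tr})|\le\frac{s}{\kappa\sqrt{2\pi a}}\,\big|\operatorname{logit}\zeta_{\rm tr}-\operatorname{logit}\zeta'_{\rm tr}\big|. \tag{6}$$

*Consequently, with $M=s/(b\kappa)>0$ and for some $\zeta$ between $\zeta_{\rm tr}$ and $\zeta'_{\rm tr}$,*

$$|A(\zeta_{\rm te};\zeta_{\rm tr})-A(\zeta_{\rm te};\zeta'_{\rm tr})|\le\frac{m_{\rm spur}}{2\sqrt{2\pi m_{\rm inv}}}\,\frac{M}{\zeta(1-\zeta)}\,(\zeta_{\rm te}+2)\,|\zeta_{\rm tr}-\zeta'_{\rm tr}|. \tag{7}$$

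The proof is in appendix D. Inequality (7) is the statement of Wang and Wang, with a constant $M$ that depends only on $m_{\rm inv}$ and $m_{\rm spur}$.

**Comparison with the original proof.** The savings occur at four points. Equation numbers in the middle column refer to Wang and Wang (2024).

| Step | Original proof | This proof |
|---|---|---|
| Optimal classifier | Matrix gradient, rank-one eigenvector argument and coupled fixed-point equations, (16)–(26) | The gradient lies between two vectors, and one derivative is set to zero |
| Threshold (H) | Roots of a quartic, a system of inequalities in radicals and the implicit function theorem, (27)–(31) | $s/D+2D\ge\sqrt{8s}$ |
| Sensitivity of the classifier | A separate estimate of a sextic divided by a quartic, (47)–(52) | The same inequality |
| Sensitivity of the accuracy | Estimates for two compositions of erf with algebraic functions, (53)–(59) | $\varphi\le1/\sqrt{2\pi}$, applied to the derivative already computed |

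Part of the original first step is carried out for any number of features. The theorem itself concerns two.

**The size of the constant.** The minimum in (4) is attained at $D=\min\{b,\sqrt{s/2}\}$. Hence

$$M=\frac{s}{b(\sqrt{8s}+a-b)}\quad\text{if } s\le2b^2,\qquad\qquad M=\frac1{1+b}\quad\text{otherwise}.$$

The original statement leaves $M$ unspecified, but equation (51) of its proof takes it to be

$$M_0=\frac{16s^3(a+1)}{27a^2b\,\Delta},\qquad \Delta=8s-(b-a)^2.$$

Hypothesis (H) does not force $\Delta>0$. For instance, $M_0$ is negative at $(a,b)=(15,1)$, where our constant is $1/2$. The following corollary shows that the shorter proof loses nothing against $M_0$. It also covers the stronger reading of (7), in which the intermediate ratio is arbitrary.

**Corollary 4.1.** *Assume (H). (i) If $\Delta>0$, then $M\le M_0$. (ii) If $M$ is replaced by $2\max\{M,\sqrt{2\pi a}/b\}$, then (7) holds for every $\zeta$ between $\zeta_{\rm tr}$ and $\zeta'_{\rm tr}$.*

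The corollary is proved in appendix E and is not needed for Theorem 4.

### 3.3 Dependence on Separability

The slope bound also controls the second factor. The classifier $\boldsymbol x(\theta)$ corresponds to the weights

$$\boldsymbol w=(\Sigma_{\rm inv}^{-1}\boldsymbol\mu_{\rm inv},\ \tau\,\Sigma_{\rm spur}^{-1}\boldsymbol\mu_{\rm spur}),\qquad \tau=\tan\theta/\tan\alpha\in(-1,1).$$

Wang and Wang measure reliance on the spurious feature by $\tau b/a$, evaluated at the optimal classifier.

**Theorem 5.** *Fix a training ratio $\zeta\in(1/2,1)$. (i) In the region (H), $\tau/a$ is strictly decreasing in $a$. (ii) For $0<b\le2(\sqrt{a+1}+1)$, $\tau b$ is strictly increasing in $b$.*

The range in (ii) is the one obtained at the end of their appendix G. Their statement prints $2(\sqrt{a+1}+2)$. Our appendix F proves the theorem and shows that (ii) fails on this larger range.

## 4 CONCLUSIONS

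The accuracy shift theorem rests on one fact: the log-odds of the training ratio is a uniformly steep function of the angle of the optimal classifier. AM–GM establishes this fact under exactly the hypothesis of the theorem, and gives the constant in the same step. Like the original result, ours concerns population-optimal linear classifiers without intercept in a two-feature Gaussian model. It makes no claim about finite samples or deep networks.

# Supplementary Materials

## A Proof of Lemma 1

**Lemma 1.** At ratio $\zeta$, the classifier $\boldsymbol x$ has accuracy $F_\zeta(\boldsymbol x)$.

*Proof.* The prediction is correct when $y\,\boldsymbol x^T\Sigma^{-1/2}\boldsymbol z>0$. Given $(y,g)$, this variable is normal with variance $1$. Its mean is $\boldsymbol\nu_+^T\boldsymbol x$ if $g=y$, and $\boldsymbol\nu_-^T\boldsymbol x$ otherwise. Averaging over $(y,g)$ gives (1). □

## B Proof of Lemma 2

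**Lemma 2.** Optimal classifiers exist, and each equals $\boldsymbol x(\theta)$ with $|\theta|<\alpha$ and $\ell(\theta)=\operatorname{logit}\zeta$.

*Proof.* The continuous function $F_\zeta$ attains its maximum over the closed unit ball. At any maximizer $\boldsymbol x$, the gradient

$$\boldsymbol q=\zeta\,\varphi(\boldsymbol\nu_+^T\boldsymbol x)\,\boldsymbol\nu_++(1-\zeta)\,\varphi(\boldsymbol\nu_-^T\boldsymbol x)\,\boldsymbol\nu_-$$

is a strictly positive combination of $\boldsymbol\nu_\pm$. It is therefore nonzero and points strictly between them. First-order optimality says that $\boldsymbol q^T(\boldsymbol x'-\boldsymbol x)\le0$ for every $\boldsymbol x'$ in the ball, which forces $\boldsymbol x=\boldsymbol q/\|\boldsymbol q\|$. So the maximizers over the ball are exactly the optimal unit vectors, and each is $\boldsymbol x(\theta)$ with $|\theta|<\alpha$.

Put $f_\zeta(\theta)=F_\zeta(\boldsymbol x(\theta))$ and

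$$u_\pm=\boldsymbol\nu_\pm^T\boldsymbol x(\theta)=\sqrt a\cos\theta\pm\sqrt b\sin\theta=\sqrt s\cos(\alpha\mp\theta).$$

Then

$$f_\zeta'(\theta)=\sqrt s\,\big[\zeta\,\varphi(u_+)\sin(\alpha-\theta)-(1-\zeta)\,\varphi(u_-)\sin(\alpha+\theta)\big], \tag{8}$$

and both sines are positive for $|\theta|<\alpha$. At an optimal angle, (8) vanishes. Since

$$\log\frac{\varphi(u_-)}{\varphi(u_+)}=\frac{u_+^2-u_-^2}{2}=\sqrt{ab}\,\sin2\theta,$$

solving for $\zeta/(1-\zeta)$ and taking logarithms gives (3). □

## C Proof of Lemma 3

**Lemma 3.** Under (H), relations (4) and (5) hold.

*Proof.* AM–GM gives $s/D+2D\ge\sqrt{8s}$, which is the first inequality in (4). Hypothesis (H) says that $s<2(1+\sqrt{a+1})^2$, or equivalently $|\sqrt s-\sqrt2|<\sqrt{2(a+1)}$. Therefore

$$\sqrt{8s}+a-b=2(a+1)-(\sqrt s-\sqrt2)^2>0.$$

For (5), note that $D=b-s\sin^2\theta=s\sin(\alpha+\theta)\sin(\alpha-\theta)$ lies in $(0,b]$. Using $s\sin2\alpha=2\sqrt{ab}$, we get

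$$\ell'(\theta)=\cot(\alpha+\theta)+\cot(\alpha-\theta)+2\sqrt{ab}\cos2\theta=2\sqrt{ab}\,\Big(\frac1D+\cos2\theta\Big).$$

Substituting $s\cos2\theta=s-2(b-D)=2D+a-b$ gives (5). □

## D Proof of Theorem 4

**Theorem 4.** Under (H), the optimal classifier is unique up to positive scaling, and (6) and (7) hold.

*Proof.* Let $\theta,\theta'$ be optimal angles at the ratios $\zeta_{\rm tr},\zeta'_{\rm tr}$. Lemmas 2 and 3 give

$$|\theta-\theta'|\le\frac{s}{2\sqrt{ab}\,\kappa}\,\big|\operatorname{logit}\zeta_{\rm tr}-\operatorname{logit}\zeta'_{\rm tr}\big|.$$

Taking equal ratios proves uniqueness. By (8) and $\varphi\le1/\sqrt{2\pi}$, every $t\in(-\alpha,\alpha)$ satisfies

$$|f'_{\zeta_{\rm te}}(t)|\le\frac{\sqrt s\,[\sin(\alpha-t)+\sin(\alpha+t)]}{\sqrt{2\pi}}=\frac{2\sqrt b\cos t}{\sqrt{2\pi}}\le\frac{2\sqrt b}{\sqrt{2\pi}}.$$

The accuracy shift is $|f_{\zeta_{\rm te}}(\theta)-f_{\zeta_{\rm te}}(\theta')|$, so multiplying the two bounds gives (6).

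By the mean value theorem,

$$\big|\operatorname{logit}\zeta_{\rm tr}-\operatorname{logit}\zeta'_{\rm tr}\big|=\frac{|\zeta_{\rm tr}-\zeta'_{\rm tr}|}{\zeta(1-\zeta)}$$

for some $\zeta$ between the two ratios. Since $s/\kappa=bM$ and $1\le(\zeta_{\rm te}+2)/2$, inequality (7) follows. □

## E Proof of Corollary 4.1

**Corollary 4.1.** Under (H): (i) $M\le M_0$ if $\Delta>0$; (ii) with $2\max\{M,\sqrt{2\pi a}/b\}$ in place of $M$, inequality (7) holds for every intermediate $\zeta$.

*Proof.* (i) Let $D\in(0,b]$ attain the minimum in (4), and put $k=b-a$. Then $\kappa D=2D^2-kD+s$. Expanding with $s=2a+k$ and $\Delta=8s-k^2$ verifies the identity

$$4s(a+1)(2D^2-kD+s)=\Delta\,(D+a)^2+\big((4a+k)D-2s-ak\big)^2.$$

Drop the last square, and use $D+a\le s$ followed by $(D+\frac a2+\frac a2)^3\ge\frac{27}{4}a^2D$. This gives

$$bM=\frac s\kappa\le\frac{4s^2(a+1)D}{\Delta(D+a)^2}\le\frac{4s^3(a+1)D}{\Delta(D+a)^3}\le\frac{16s^3(a+1)}{27a^2\Delta}=bM_0.$$

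The three-term AM–GM step mirrors equation (50) of Wang and Wang (2024).

(ii) Let $K=bM/\sqrt{2\pi a}$ and $h=|\zeta_{\rm tr}-\zeta'_{\rm tr}|$, and fix any intermediate $\zeta$. Theorem 4 bounds the shift by $Kh/(\xi(1-\xi))$ for some intermediate $\xi$, as shown in appendix D.

If $h\le\zeta(1-\zeta)/2$, then $\xi(1-\xi)\ge\zeta(1-\zeta)-h\ge\zeta(1-\zeta)/2$. Otherwise the shift is at most $1<2h/(\zeta(1-\zeta))$. In both cases it is at most $2\max\{K,1\}\,h/(\zeta(1-\zeta))$, which implies the claim. □

## F Proof of Theorem 5

**Theorem 5.** For $\zeta\in(1/2,1)$: (i) $\tau/a$ is strictly decreasing in $a$ under (H); (ii) $\tau b$ is strictly increasing in $b$ for $b\le2(\sqrt{a+1}+1)$.

*Proof.* The range in (ii) lies inside (H). In the variable $\tau=\tan\theta/\tan\alpha$, equation (3) reads

$$G(\tau,a,b):=\operatorname{arctanh}\tau+\frac{ab\tau}{a+b\tau^2}=\frac12\operatorname{logit}\zeta.$$

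Lemma 3 gives $G_\tau>0$, where subscripts denote partial derivatives. The solution $\tau$ is therefore smooth in $(a,b)$ by the implicit function theorem. It lies in $(0,1)$ because $G(0,a,b)=0<\operatorname{logit}\zeta$.

(i) Since $G_a=b^2\tau^3/(a+b\tau^2)^2>0$, we have $\partial_a\tau=-G_a/G_\tau<0$. Hence $\tau/a$ is strictly decreasing.

(ii) Implicit differentiation gives

$$G_\tau\cdot\partial_b(\tau b)=\tau G_\tau-bG_b=\frac{\tau}{1-\tau^2}-\frac{ab^2\tau^3}{(a+b\tau^2)^2}.$$

So $\partial_b(\tau b)$ has the sign of $E=a+b\tau^2-b\sqrt a\,\tau\sqrt{1-\tau^2}$. Writing $\tau=\sin\psi$ with $0<\psi<\pi/2$, the Cauchy–Schwarz inequality gives

$$E=a+\frac b2\big(1-\cos2\psi-\sqrt a\sin2\psi\big)\ge a-\frac b2\big(\sqrt{a+1}-1\big).$$

The right side is positive for $b<2(\sqrt{a+1}+1)$, and continuity includes the endpoint. □

**Remark.** Take $a=3$, $b=7$ and $\operatorname{logit}\zeta=\log3+84/19$. Then (H) holds, $\tau=1/2$ and $E=-1/2$. Thus $\tau b$ is decreasing in $b$ at this point, although $b<2(\sqrt{a+1}+2)=8$.
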